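# A Scalability Threshold for Linear Detection in Dense Rayleigh-Fading Cloud Radio Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-complexity delay-aware control of cloud radio access networks (C-RANs) relies on linear joint detection and on weak coupling between cells. We determine how weak the coupling must be when the number of cells $K$ is unbounded. The model is a square grid of single-antenna cells with independent Rayleigh fading. Path gains are of order $\delta$ over about $M$ nearby cells and then decay with exponent $2<\alpha<4$, and each home link has an extra unit gain. The parameter $M$ is large but stays fixed as $K$ grows. We prove that there are two phases, and locate the change between them at $\delta\asymp1/(M\ln M)$, up to a constant factor. In the weak phase, zero forcing with bounded average fronthaul per cell supports a positive load per user, with delay bounded uniformly in $K$. In the strong phase, the mean rate of fully loaded zero forcing is at most $K^{-(4-\alpha)/2+o(1)}$, so in a large network no fronthaul policy keeps the delay finite at a fixed load. Power control, scheduling and other linear receivers cannot remove the loss entirely. For large networks at high SNR, the best linear scheme is within a constant of the sum capacity per cell in the weak phase, and loses $\Theta(\log\log\mathrm{SNR})$ bits per cell in the strong phase.

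**Index Terms**—cloud radio access networks, fronthaul, delay, zero forcing, phase transition, random band matrices

## I. Introduction

In the uplink of a C-RAN, radio units (RUs) quantize their observations and forward them over fronthaul links to a baseband unit (BBU), which detects all user equipments (UEs) jointly. The architecture is meant for many cells. It is therefore important to know whether the rate, fronthaul and delay of each cell stay under control as the network grows.

Fronthaul allocation for throughput is studied in [2]. Wang, Lau and Peng [1] add bursty traffic and design a delay-aware allocation for a zero-forcing (ZF) receiver. Their perturbation analysis starts from the fact that the squared off-diagonal entries of the inverse channel matrix are $O(\delta)$, where $\delta$ is the largest cross-link gain. That estimate is for a fixed number of cells $K$ and $\delta\to0$. In a deployment, $\delta$ is fixed by propagation and $K$ grows.

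Existing large-system results concern other regimes. Wyner's model [3] has no fading, and the fading analysis in [4] treats joint decoding on a line. Deterministic equivalents [5] require every individual gain to vanish as the dimension grows. Finite macrodiversity systems with linear receivers are analyzed in [6]. The limit on cooperation in [7] comes from out-of-cluster interference and channel uncertainty, and both are absent here.

The question is a form of Anderson localization [8]: does the ZF filter of a UE stay near that UE, or spread over the network? Spreading is the harder direction. For Hermitian power-law band matrices [9], Fan, Yang and Yin [10] prove lower bounds on localization lengths. Von Soosten and Warzel [11] prove delocalization for a hierarchical Hermitian model, for decay rates that correspond to $2<\alpha<3$ in the plane. We need a non-Hermitian matrix with Euclidean geometry and the range $2<\alpha<4$, which contains the exponent $3.76$ used in [1]. This raises two difficulties.

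- **Fluctuations at a fixed interference range.** Each RU hears mainly a fixed number of UEs, so local fluctuations do not vanish as $K\to\infty$. Any mean-field approximation has a fixed error per cell, which hides the small singular values that govern ZF.
- **Adaptive control.** The BBU may choose fronthaul rates, powers and active UEs after seeing the channels and queues. A converse has to cover all these choices.

We extract independent Gaussian blocks from the channel matrix at a sequence of spatial scales. Averaging a squared determinant over these blocks produces a matching model with positive weights, at a cost that is only logarithmic per block. A counting argument then carries information from each scale to the next, in the spirit of Dyson's proof of long-range order [12]. A rank inequality extends the result to adaptive control. The weak phase is simpler, and there we adapt the fractional moment method of Aizenman and Molchanov [13].

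Section II gives the model, and Section III states the main theorems. Section IV develops the multiscale analysis. Section V gives a scheduler that matches the order of the converse, and Section VI concludes. Proofs are in the appendices.

## II. System Model

We use the access, fronthaul and queue models of [1] on a planar topology.

### A. Topology and Wireless Access Links

The cells form the grid $\mathcal K=\{0,\dots,\sqrt K-1\}^2$. Each has one RU and one UE, both with a single antenna. The coefficient from UE $k$ to RU $j$ is $H_{jk}$, and $\mathbf h_k$ is column $k$ of $\mathbf H=(H_{jk})$. UE $k$ transmits with power $P_k\in[0,P]$. The thermal noise power is $N_0$, and $\rho=P/N_0$.

**Assumption 1 (Channel Model).** The matrix $\mathbf H$ is i.i.d. over slots and known at the BBU. Its entries are independent, with $H_{jk}\sim\mathcal{CN}(0,L_{jk})$ and
$$L_{jk}=\mathbf 1\{j=k\}+\delta\,g(j-k),\qquad g(z)=\left(1+|z|^2/W^2\right)^{-\alpha/2},\tag{1}$$
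where $\delta>0$ and $2<\alpha<4$.

Here $W$ is the reference distance of the path-loss law, measured in cell spacings, so a large $W$ describes a dense network. Put $M=W^2$. The row and column sums of $(L_{jk})$ are at most $\bar L=1+C\delta M$.

Unless stated otherwise, $c$ and $C$ without subscripts are positive constants that depend only on $\alpha$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\delta$ and $W$.

### B. Fronthaul Links and Linear Detection

RU $j$ receives power $Y_j=N_0+\sum_kP_k|H_{jk}|^2$. A fronthaul rate $C_j$ adds quantization noise of power $N_j=Y_j/(2^{C_j}-1)$. The *reference allocation* is
$$C_j=\log_2(1+Y_j/N_0).\tag{2}$$
It gives $N_j=N_0$ and $\mathbb EC_j\le\log_2(2+\rho\bar L)$.

A linear receiver $\mathbf S$ with rows $\mathbf s_k$ gives UE $k$ the rate
$$R_k=\log_2\left(1+\frac{P_k|\mathbf s_k\mathbf h_k|^2}{\sum_{l\ne k}P_l|\mathbf s_k\mathbf h_l|^2+\sum_j|S_{kj}|^2(N_0+N_j)}\right).$$
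*Plain ZF* is the scheme of [1], in which $P_k=P$ for all $k$ and $\mathbf S=\mathbf H^{-1}$. Its noise enhancement is $X_k=\sum_j|S_{kj}|^2$.

**Definition 1 (Linear Throughput).** Let $T_K(\rho)=\mathbb E[\sup K^{-1}\sum_kR_k]$. The supremum is over all powers, fronthaul rates and linear receivers, chosen with knowledge of $\mathbf H$.

### C. Queue Dynamics

Slots have length $\tau$. The arrivals $A_k(t)$ are i.i.d. over slots and independent of the channels, with mean $\lambda_k>0$ and finite second moment. Queues start empty and obey
$$Q_k(t+1)=\max\{Q_k(t)-R_k(t)\tau,0\}+A_k(t)\tau.$$
The average delay is $\overline D_k=\limsup_{n\to\infty} n^{-1}\sum_{t<n}\mathbb EQ_k(t)/\lambda_k$.

**Lemma 1 (Rates and Delay).** If the control depends only on the current channel and $\mathbb ER_k>\lambda_k$, then
$$\overline D_k\le\frac{\tau(\mathbb EA_k^2+\mathbb ER_k^2)}{2\lambda_k(\mathbb ER_k-\lambda_k)}.$$
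For an arbitrary policy, if $R_k\le\bar R_k(\mathbf H)$ and $\mathbb E\bar R_k<\lambda_k$, then $\overline D_k=\infty$. If $K^{-1}\sum_k\lambda_k>T_K(\rho)$, then every policy with linear detection leaves some UE with infinite delay.

*Proof:* See Appendix A.

## III. The Two Phases of a Large C-RAN

### A. Weak Coupling Uniformly in the Network Size

Throughout, $\xi$ is an exponential random variable with mean one. The next lemma holds for arbitrary path gains with $L_{kk}>0$.

**Lemma 2 (Uniform Weak Coupling).** Suppose that, for some $p\in(0,1)$,
$$\zeta=\Gamma(1-p)\max_k\sum_{l\ne k}(L_{kl}/L_{ll})^p<1.$$
Then plain ZF with allocation (2) satisfies
$$\mathbb ER_k\ge\mathbb E\log_2\left(1+\tfrac12(1-\zeta)^{1/p}\rho L_{kk}\xi\right)\quad\text{for every }k.$$

*Proof:* See Appendix A.

### B. Delay under Zero Forcing

**Theorem 1 (Scalability Threshold).** Under Assumption 1, there are positive constants $c_1<c_2$ and $W_0$, depending only on $\alpha$, such that the following holds for every fixed $W\ge W_0$ and $\delta>0$.

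(a) *Weak phase.* If $\delta M\ln M\le c_1$, then plain ZF with allocation (2) gives
$$\mathbb ER_k\ge R_*:=\mathbb E\log_2(1+\rho\xi/8)$$
for all $K$, $k$ and $\rho$. If the $\lambda_k$ lie in a fixed compact subset of $(0,R_*)$ and the $\mathbb EA_k^2$ are uniformly bounded, then $\max_k\overline D_k$ is bounded uniformly in $K$.

(b) *Strong phase.* If $\delta M\ln M\ge c_2$, then
$$\max_k\mathbb E[1/X_k]\le K^{-(4-\alpha)/2+o(1)}.$$
Under every fronthaul policy, each mean plain ZF rate is therefore at most $\rho K^{-(4-\alpha)/2+o(1)}$. For fixed $\rho$ and $\lambda>0$ and all large $K$, every UE with $\lambda_k\ge\lambda$ has infinite delay under plain ZF, even with unlimited fronthaul.

*Proof:* See Appendix G.

**Remark 1 (Meaning of the Threshold).** The total cross-link gain at the threshold is of order $\delta M\asymp1/\ln M$. In a dense enough network, interference that is an arbitrarily small fraction of the home signal thus makes plain ZF fail. The logarithm comes from deep fades of the home links, since $\mathbb E(\xi+y)^{-1}\sim\ln(1/y)$ as $y\to0$. A similar logarithm appears in Anderson's estimate of the critical disorder [8].

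### C. Throughput of the Best Linear Scheme

With nonlinear joint decoding and unlimited fronthaul, the sum capacity per cell is $K^{-1}\mathbb E\log_2\det(\mathbf I+\rho\mathbf H^\dagger\mathbf H)$. It is at most $\log_2(1+\rho\bar L)$ by Hadamard's inequality, and at least $\log_2\rho-1$ by inequality (10) in Appendix D. So it equals $\log_2\rho+O(1)$ at high SNR in both phases.

**Theorem 2 (Cost of Linear Detection).** Keep the assumptions and constants of Theorem 1.

(a) In the weak phase, $T_K(\rho)\ge\log_2\rho-4$ for all $K$ and $\rho$.

(b) In the strong phase, there is $c_3=c_3(\alpha,\delta,W)>0$ such that, for all large $\rho$,
$$\limsup_{K\to\infty}T_K(\rho)\le\log_2\rho-c_3\log_2\ln\rho,\tag{3}$$
$$\liminf_{K\to\infty}T_K(\rho)\ge\log_2\rho-(\alpha-1)\log_2\ln\rho-O(1).\tag{4}$$
If all UEs must use full power, the right side of (3) can be replaced by $(1-c_3)\log_2\rho$.

*Proof:* See Appendix H.

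Thus the threshold is not peculiar to ZF. In the strong phase, every linear receiver loses degrees of freedom at full power. Scheduling restores the degrees of freedom, but the gap to capacity remains unbounded.

## IV. Multiscale Analysis of the Strong Phase

For $x>0$, define
$$\mu_k(x)=x[(\mathbf H^\dagger\mathbf H+x)^{-1}]_{kk},\qquad\tilde\mu_j(x)=x[(\mathbf H\mathbf H^\dagger+x)^{-1}]_{jj}.$$
The first is the normalized minimum mean square error of UE $k$ at SNR $1/x$. We will show that these errors persist at every spatial scale. Set
$$\beta=2-\alpha/2\in(0,1),\qquad\varepsilon=\beta/12,\qquad\eta=\varepsilon\beta/8.$$
In this section, $W$ is large in terms of $\alpha$, and $K$ is large in terms of $\alpha,\delta,W$.

### A. Gaussian Blocks

A *block* consists of a row set, a column set and a variance $v$. Its Gaussian matrix has i.i.d. $\mathcal{CN}(0,v)$ entries on the product of the two sets and zeros elsewhere. Different blocks may overlap, and their matrices are independent.

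**Lemma 3 (Cost of Averaging).** Let $\mathbf G$ be the sum of the matrices of $m$ blocks, each with at most $n$ rows and $n$ columns. Let $Y$ be a nonnegative linear combination of squared moduli of minors of $\mathbf F+\mathbf G$, where $\mathbf F$ is any deterministic matrix. If $\mathbb EY>0$, then
$$\mathbb E\left[(\mathbb EY/Y)^{1/4}\right]\le(4n^2)^m.$$

*Proof:* See Appendix B.

Comparisons between a Gaussian determinant and its mean square underlie permanent estimators [14]. Matrix Brownian motion and negative moments are also used for shifted Gaussian matrices in [15]. Here it matters that the cost in $\ln Y$ is $O(\ln n)$ per block, whatever $\mathbf F$ and the variances are.

We next choose the scales. Fix a small $\theta>0$, a large integer $\nu$ and a small $c_0>0$. Let $r_0$ be the power of two in $(\theta W/12,\theta W/6]$, and let $r_{i+1}$ be the least power of two that is at least $r_i^{1+\varepsilon}$. Let $r_*$ be the least power of two that is at least $\sqrt K$. Take the last index $s$ with $r_s\le r_*$, and reset $r_s=r_*$. With $n_i=r_i^2$,
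$$n_i^{1+\varepsilon}\le n_{i+1}\le n_i^{1+3\varepsilon},\qquad K\le n_s<4K,\qquad s=O(\ln\ln K).$$
For large $W$ we also have $r_1\ge\max\{W,2\nu r_0\}$.

Place $\mathcal K$ in a square of side $r_s$, and tile this square by *level-$i$ squares* of side $r_i$. Let $B^+$ be the square $B$ enlarged by $\nu r_0$ on every side. All row and column sets below are intersected with $\mathcal K$ and may be empty.

- A level-0 block is $B\times B'$, where $B$ is a level-0 square and $B'$ is $B$ shifted by at most $\nu$ squares in each coordinate. Its variance is $(1-\theta)\delta\min_{j\in B,k\in B'}g(j-k)$, which is at most $v_0:=\delta$.
- For $i\ge1$, a level-$i$ block is $B^+\times B^+$, where $B$ is a level-$i$ square. Its variance is $v_i=c_0\delta(M/n_i)^{\alpha/2}$.

Put $\Delta=(2\nu+1)^2$. Level $0$ has $m_0=\Delta n_s/n_0$ blocks, and level $i\ge1$ has $m_i=n_s/n_i$ blocks. Each row or column belongs to at most $\Delta$ blocks of a level. Inclusion of the squares $B$ gives each level-$(i+1)$ block exactly $b_i=m_i/m_{i+1}$ *children*, whose rows and columns it contains.

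**Lemma 4 (Channel Decomposition).** The constants $\theta,\nu,c_0$ can be chosen, depending only on $\alpha$, so that we may write
$$\mathbf H=\mathbf D+\mathbf G_0+\dots+\mathbf G_s+\mathbf G_{\rm rest}$$
with independent centered Gaussian terms. Here $\mathbf D$ is diagonal with i.i.d. $\mathcal{CN}(0,1)$ entries $d_k$, and $\mathbf G_i$ is the sum of the level-$i$ block matrices. Moreover, if $\mathbf H_\theta=\mathbf H-\mathbf G_0+\sqrt\theta\,\mathbf G_0$, then the variance matrix $U$ of $\mathbf H_\theta-\mathbf D$ has row sums at most $\sigma/12$, where $\sigma=\delta\lfloor W\rfloor^2/9$.

*Proof:* See Appendix C.

### B. Matching Ensembles

The following is a monomer–dimer model [16] with determinant weights.

**Definition 2 (Matching Ensemble).** Fix $x>0$ and a set $\mathcal T$ of levels. An *edge* is a block of a level in $\mathcal T$, together with one of its rows and one of its columns. A *configuration* consists of a set of edges, a set $I$ of row *monomers* and a set $J$ of column monomers, with $|I|=|J|$. No row or column may be used twice. Its weight is
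$$x^{|J|}\prod_{\text{edges}}(\text{variance of the block})\cdot|\det\mathbf F|^2,$$
where $\mathbf F$ is the submatrix of $\mathbf H-\sum_{i\in\mathcal T}\mathbf G_i$ on the unused rows and columns. Let $Z_{\mathcal T}[\mathcal E]$ be the weight of a set $\mathcal E$ of configurations, let $Z_{\mathcal T}$ be the total weight, and put $\pi_{\mathcal T}(\mathcal E)=Z_{\mathcal T}[\mathcal E]/Z_{\mathcal T}$.

The measures $\pi_{\mathcal T}$ are random, since they depend on the channel. The Cauchy–Binet formula gives
$$Z_\emptyset=\det(\mathbf H^\dagger\mathbf H+x),\qquad\pi_\emptyset(k\in J)=\mu_k(x),\qquad\pi_\emptyset(j\in I)=\tilde\mu_j(x).\tag{5}$$

**Lemma 5 (Change of Ensemble).** Put $E_i=20m_i\ln n_i$. Let $i\notin\mathcal T$, and let $\mathcal E$ be a fixed condition on the monomers and on the edges of levels in $\mathcal T$. With probability at least $1-4/K$,
$$e^{-2E_i}\pi_{\mathcal T\cup\{i\}}(\mathcal E)\le\pi_{\mathcal T}(\mathcal E)\le e^{2E_i}\pi_{\mathcal T\cup\{i\}}(\mathcal E).$$

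*Proof:* See Appendix C.

The error per cell, $E_i/K$, decreases with the scale. We average over at most two consecutive levels at a time, so the large errors of the small scales do not enter the later steps.

### C. Propagation across Scales

**Lemma 6 (Edges at Every Scale).** Let $\delta M\ln M\ge c_2:=72e/\eta$. There are a number $\varphi_0\ge cM^{-\eta}$ independent of $K$, numbers $\varphi_i\in[\varphi_0/2,\varphi_0]$, and integers $\kappa_i$ with
$$n_i^{\beta/2}\le\kappa_i\le\Delta n_i,\qquad\kappa_s\ge K^{\beta-o(1)},$$
for which the following holds. Call a level-$i$ block *good* if it carries at least $\kappa_i$ edges. Let $\mathcal B_i$ be the condition that fewer than $\varphi_im_i$ level-$i$ blocks are good. For any deterministic $x\in(0,\delta]$, which may depend on $K$, with probability $1-K^{-1+o(1)}$,
$$\pi_{\{i\}}(\mathcal B_i)\le e^{-6E_i},\qquad0\le i\le s.\tag{6}$$

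*Proof:* See Appendices D and E.

Turning edges into monomers converts (6) into a statement about estimation errors. For $i\ge1$, put
$$\ell_i=\lceil500\varphi_0^{-1}\ln n_i\rceil,\qquad x_i=e\,4^{10}\ell_i^2v_i/\kappa_i.$$
For large $W$ we have $\ell_i\le n_i^{2\eta}\le\kappa_i$, and hence
$$x_i\le\delta,\qquad v_i/x_i\ge n_i^{\beta/4},\qquad v_s/x_s\ge K^{\beta-o(1)}.\tag{7}$$

**Lemma 7 (Errors at Every Scale).** In the strong phase, fix $1\le i\le s$. With probability $1-K^{-1+o(1)}$, at least $\varphi_0m_i/16$ level-$i$ squares $B$ satisfy
$$\sum_{k\in B^+}\big(\mu_k(x_i)+\tilde\mu_k(x_i)\big)\ge4.$$

*Proof:* See Appendix F.

## V. An Order-Optimal Scheduler

The bound (4) is achieved by silencing a small fraction of the UEs in each slot. We select them by volume sampling, a standard method for column subset selection [17]. The sampling takes polynomial time [18].

**Algorithm 1 (Determinantal Scheduling with ZF).** Put $x=(\ln\rho)^{-\alpha}$. In each slot:

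1. Draw $\mathcal A\subseteq\mathcal K$ with probability $x^{K-|\mathcal A|}\det(\mathbf H_{\mathcal A}^\dagger\mathbf H_{\mathcal A})/\det(\mathbf H^\dagger\mathbf H+x)$, where $\mathbf H_{\mathcal A}$ consists of the columns in $\mathcal A$.
2. Give power $P$ to the UEs in $\mathcal A$ and silence the others.
3. Allocate fronthaul by (2), and detect with the pseudoinverse of $\mathbf H_{\mathcal A}$.

Given $\mathbf H$, UE $k$ is silent with probability $\mu_k(x)$. The next lemma shows that few UEs are silent.

**Lemma 8 (Fraction of Silent UEs).** Under Assumption 1, if $0<x\le1$ and $\sqrt K\ge\lceil x^{-1/\alpha}\rceil$, then
$$\bar\mu(x):=K^{-1}\sum_k\mathbb E\mu_k(x)=O(x^{1/\alpha}),$$
uniformly in $K$ and $x$.

*Proof:* See Appendix H.

## VI. Conclusions

For dense planar Rayleigh-fading C-RANs with $2<\alpha<4$, the weak-coupling picture holds uniformly in the network size when $\delta M\ln M$ is small, and fails when it is large. In the strong phase, no fronthaul policy keeps a large network with plain ZF stable at a fixed load. The best linear scheme there loses $\Theta(\log\log\rho)$ bits per cell. These results do not conflict with the fixed-$K$ analysis of [1].

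We have not shown that there is a single critical value between $c_1$ and $c_2$. The two theorems make no claim for $\alpha\ge4$ or small $W$. The constants are far from optimized, and the decay exponent in Theorem 1(b) is only a bound.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* We use the standard drift inequality
$$Q_k(t+1)^2\le Q_k(t)^2+\tau^2(A_k^2+R_k^2)+2\tau Q_k(t)(A_k-R_k).$$
Taking expectations and summing over $t$ gives the upper bound. The other claims follow from $Q_k(t)\ge\tau\sum_{u<t}(A_k(u)-R_k(u))$, applied to one queue or to the sum of the queues.

*Lemma 2.* We prove by induction on the size that every principal submatrix satisfies
$$\mathbb E(L_{kk}X_k)^p\le\Gamma(1-p)/(1-\zeta).$$
Delete row and column $k$ to obtain $\mathbf H'$, with noise enhancements $X_l'$. Let $\mathbf r$ be row $k$ without its diagonal entry. Block inversion gives
$$X_k=\frac{1+V}{|H_{kk}-z|^2},\qquad V=\|\mathbf r\mathbf H'^{-1}\|^2,$$
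where $(z,V)$ is independent of $H_{kk}$. For a $1\times1$ matrix, $V=z=0$.

Since $\mathbb E[V\mid\mathbf H']=\sum_lL_{kl}X_l'$, concavity and subadditivity of $t^p$ give
$$\mathbb EV^p\le\sum_{l\ne k}L_{kl}^p\,\mathbb E(X_l')^p\le\frac{\zeta}{1-\zeta}.$$
Hence $\mathbb E(1+V)^p\le1/(1-\zeta)$. Among discs of a given radius, the centered one has the largest Gaussian measure. So, given $(z,V)$, the variable $|H_{kk}-z|^2$ stochastically dominates $L_{kk}\xi$. As $\mathbb E\xi^{-p}=\Gamma(1-p)$, the induction closes.

The same domination gives $\mathbb ER_k\ge\mathbb E\log_2(1+\rho L_{kk}\xi/(2(1+V)))$, with $\xi$ independent of $V$. For $a>0$, the function $y\mapsto\log_2(1+ay^{-1/p})$ is convex and decreasing. Jensen's inequality with $y=(1+V)^p$ completes the proof. ∎

## Appendix B: Proof of Lemma 3

*1. Reduction to one square block.* Reveal the blocks one at a time, and let $Y_j$ be the conditional mean of $Y$ after $j$ blocks. It suffices to bound the conditional mean of $(Y_{j-1}/Y_j)^{1/4}$ by $4n^2$. As a function of block $j$, the ratio $Y_j/Y_{j-1}$ is a mixture of squared minors, each divided by its mean. Since $t^{-1/4}$ is convex, it suffices to treat one minor and one block.

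By Fatou's lemma, we may assume that the deterministic part of this minor is invertible. The minor is then a constant times $\det(\mathbf I+\mathbf B\mathbf G')$, where $\mathbf G'$ is a rectangular i.i.d. Gaussian matrix. Take the thin singular value decomposition of $\mathbf B$ and use unitary invariance. This reduces the claim to $Y=|\det(\mathbf F+\mathbf G)|^2$, where $\mathbf G$ is square, of size at most $n$, with i.i.d. $\mathcal{CN}(0,1)$ entries. Size zero is trivial, so we may call the size $n\ge1$.

*2. A martingale.* Orthogonality of the monomials in the entries of $\mathbf G$ gives
$$\begin{aligned}f(\mathbf F,u):=\mathbb E|\det(\mathbf F+\sqrt u\,\mathbf G)|^2&=\sum_kk!\,u^k\sum_{|I|=|J|=k}|\det\mathbf F_{I^c,J^c}|^2\\&=\int_0^\infty e^{-z}\det(\mathbf F^\dagger\mathbf F+uz)\,dz.\end{aligned}\tag{8}$$
Let $\langle\cdot\rangle$ denote the average over $z$ with density proportional to the last integrand. Let $\partial$ be the holomorphic gradient in $\mathbf F$, and let $\varsigma_j$ be the singular values of $\mathbf F$. Jensen's inequality and integration by parts give
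$$\|\partial\ln f\|^2\le\Big\langle\sum_j\frac{\varsigma_j^2}{(\varsigma_j^2+uz)^2}\Big\rangle\le\Big\langle\sum_j\frac1{\varsigma_j^2+uz}\Big\rangle=\frac1u\Big(1-\frac{|\det\mathbf F|^2}{f}\Big)\le\frac1u.$$

Let $\mathbf F_t$ be a complex matrix Brownian motion started at $\mathbf F$, with entry variance $t$, so that $Y=|\det\mathbf F_1|^2$. Put $u_0=1/(4\pi n^4)$ and $u(t)=1+u_0-t$. Then $\Phi_t=f(\mathbf F_t,u(t))$ is a positive martingale on $[0,1]$, and $\Phi_0\ge\mathbb EY$. Its quadratic variation grows at rate $2\|\partial f\|^2\le2\Phi_t^2/u(t)$. By Itô's formula, $u(t)^{3/4}\Phi_t^{-1/2}$ is a supermartingale. Thus
$$\mathbb E(\Phi_0/\Phi_1)^{1/2}\le(1+4\pi n^4)^{3/4}.\tag{9}$$

*3. The end point.* For $|I|=|J|=k$, the ratio $\det\mathbf F_1/\det(\mathbf F_1)_{I^c,J^c}$ is, up to sign, the determinant of a Schur complement. That complement is a standard $k\times k$ Gaussian matrix plus an independent matrix. Expose its rows in turn. The distance of each row from the span of the earlier ones has conditional inverse moment at most $\mathbb E\xi^{-1/2}=\sqrt\pi$. The inverse modulus of the determinant therefore has mean at most $\pi^{k/2}$. By (8) and subadditivity of the square root,
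$$\mathbb E(\Phi_1/Y)^{1/2}\le\sum_k(k!\,u_0^k)^{1/2}\binom nk^2\pi^{k/2}\le\sum_k2^{-k}\le2.$$
Combining this with (9) by Cauchy–Schwarz gives the bound $\sqrt2(1+4\pi n^4)^{3/8}\le4n^2$. ∎

## Appendix C: Proofs of Lemmas 4 and 5

*Lemma 4.* We have $|\nabla\ln g|\le2/W$, and $j-k$ varies by at most $3r_0$ within a level-0 block. At each of its entries, the variance of that block thus lies between $(1-\theta)^2\delta g(j-k)$ and $(1-\theta)\delta g(j-k)$. Different level-0 blocks share no entry.

For $i\ge1$, an entry $(j,k)$ lies in at most nine level-$i$ blocks, and in none unless $r_i\ge|j-k|/3$. Since also $r_i\ge W$, summing a geometric series shows that these levels contribute variance at most $Cc_0\delta g(j-k)$. For small $c_0$, this is at most $\theta\delta g(j-k)$. We assign the unused variance to $\mathbf G_{\rm rest}$.

On entries covered by level $0$, we have $U_{jk}\le(1-(1-\theta)^3)\delta g(j-k)\le3\theta\delta g(j-k)$. The other entries have $|j-k|\ge\nu\theta W/12$. The row sums of $U$ are therefore at most $C\delta M(\theta+(\nu\theta)^{2-\alpha})$. Choose $\theta$ small, then $\nu$ large, then $c_0$ small.

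*Lemma 5.* Expand each minor in the Gaussian variables of level $i$. The monomials correspond to matchings by level-$i$ edges, and distinct monomials are orthogonal. Hence
$$Z_{\mathcal T\cup\{i\}}[\mathcal E]=\mathbb E_{\mathbf G_i}Z_{\mathcal T}[\mathcal E].$$
If this mean is zero, both weights vanish almost surely. Otherwise, apply Lemma 3 conditionally on the other terms of $\mathbf H$. Each level-$i$ block has at most $4n_i$ rows and columns. So $Z_{\mathcal T}[\mathcal E]$ is below $e^{-E_i}$ times its mean with probability at most
$$(64n_i^2)^{m_i}e^{-E_i/4}\le n_i^{-m_i}\le(m_in_i)^{-1}\le1/K.$$
By Markov's inequality, it exceeds $e^{E_i}$ times its mean with probability at most $1/K$. Apply both bounds to $Z_{\mathcal T}[\mathcal E]$ and to $Z_{\mathcal T}$. ∎

## Appendix D: Proof of Lemma 6 at the First Scale

*1. Parameters.* Put $h(y)=\mathbb E\ln(\xi+y)$. The derivative $h'$ decreases from $\infty$ to $0$, while $yh'(y)$ increases and is at most one. Define $y_0$ by $h'(y_0)=2/\sigma$, and put $y_1=y_0/3$ and $\gamma=y_0/(3\sigma)\le1/6$. Then
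$$h'(y_1)\le6/\sigma,\qquad h(y_0)-y_0/\sigma-h(y_1)\ge\gamma.$$
From $h'(y)\ge e^{-1}\ln(1+1/y)$ and $e^z-1\le ze^z$, we obtain $\gamma\ge e^{-2e/\sigma}/(6e)$. Since $\sigma\ge\delta M/36$, the choice of $c_2$ gives $\gamma\ge M^{-\eta}/(6e)$. Set
$$\varphi_0=\frac{\gamma}{64\Delta\ln(1/\theta)},\qquad\kappa_0=\lceil\varphi_0n_0\rceil.$$

*2. Lower bound on the total weight.* Let $\mathbf G$ be a centered circular Gaussian matrix independent of $\mathbf F$. The function $z\mapsto\ln|\det(\mathbf F+z\mathbf G)|$ is subharmonic, and $e^{\mathrm i\phi}\mathbf G$ has the law of $\mathbf G$. Thus
$$\mathbb E\ln|\det(\mathbf F+\mathbf G)|^2\ge\mathbb E\ln|\det\mathbf F|^2.\tag{10}$$

Cover all but $O(\sqrt K)$ cells by disjoint squares of side $w=\lfloor W\rfloor$. Within each square, $\delta g\ge\delta/9=\sigma/w^2$. By (10), we may keep only $\mathbf D$ and a block of variance $\sigma/w^2$ on each square. Restrict the integral in (8) to $z\ge w^2y_0/\sigma$. Given $\mathbf D$, the mean squared determinant on one square is then at least $e^{-w^2y_0/\sigma}\prod_k(|d_k|^2+y_0)$. Lemma 3 and Jensen's inequality give
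$$\mathbb E\ln|\det\mathbf H|^2\ge K\left(h(y_0)-y_0/\sigma-C\frac{\ln M}M\right)-O(\sqrt K).$$

Given all rows but one, $\det\mathbf H$ is a centered complex Gaussian variable. The Efron–Stein inequality therefore gives $\operatorname{Var}\ln|\det\mathbf H|^2\le K\operatorname{Var}\ln\xi$. Also $|\det\mathbf H|^2\le Z_\emptyset\le KZ_{\{0\}}$ with probability at least $1-1/K$, by Markov's inequality. By Chebyshev's inequality, with probability $1-O(1/K)$,
$$\ln Z_{\{0\}}\ge K\left(h(y_0)-y_0/\sigma-\gamma/8-C\frac{\ln M}M\right)-O(\sqrt K).\tag{11}$$

*3. Upper bound on the weight of $\mathcal B_0$.* A level-0 block carries at most $n_0$ edges. A configuration in $\mathcal B_0$ thus has at most $2\varphi_0m_0n_0\le8\Delta\varphi_0K$ edges. Multiplying every edge weight by $\theta$ gives
$$Z_{\{0\}}[\mathcal B_0]\le e^{\gamma K/8}\,\mathbb E_{\mathbf G_0}\det(\mathbf H_\theta^\dagger\mathbf H_\theta+x).$$

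Expand $\mathbb E[\det(\mathbf H_\theta^\dagger\mathbf H_\theta+x)\mid\mathbf D]$ into monomers and edges of weight $U_{jk}$, as in Definition 2. Since $\mathbf D$ is diagonal, a term vanishes unless its used rows and used columns are the same set of cells. View an edge as an arrow from its row to its column. The term is then a collection of disjoint directed cycles and paths. Each path carries one factor $x$, and each unused cell carries $|d_k|^2$.

Divide by $\prod_k(|d_k|^2+y_1)$ and average over $\mathbf D$. Each used cell now contributes $h'(y_1)$, and each unused cell contributes at most one. Let $u\le\sigma/12$ be the largest row sum of $U$, and recall that $U_{jk}\le\delta$. The cycles and paths on $p$ cells have total weight at most $K(\delta+x)h'(y_1)^pu^{p-1}$. Dropping the disjointness constraint and using $uh'(y_1)\le1/2$ gives
$$\mathbb E\frac{\det(\mathbf H_\theta^\dagger\mathbf H_\theta+x)}{\prod_k(|d_k|^2+y_1)}\le\exp\big(2K(\delta+x)h'(y_1)\big)\le e^{CK/M}.$$
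By the inequalities of Markov and Chebyshev, with probability $1-O(1/K)$,
$$\ln Z_{\{0\}}[\mathcal B_0]\le K\big(h(y_1)+\gamma/4+C/M\big)+\ln K.\tag{12}$$

Subtract (11) from (12). Since $\gamma\ge cM^{-\eta}$ and $E_0\le CK(\ln M)/M$, for large $W$ and $K$ we get $\pi_{\{0\}}(\mathcal B_0)\le e^{-\gamma K/2}\le e^{-6E_0}$. ∎

## Appendix E: Proof of Lemma 6 at the Higher Scales

*1. Parameters.* For $0\le i<s$, define
$$\psi_i=2^{-i-3}\varphi_0,\qquad\varphi_{i+1}=\varphi_i-2\psi_i,\qquad q_i=\lceil\psi_ib_i\rceil,$$
$$u_i=\left\lfloor\frac{\kappa_iq_iv_{i+1}}{4e^2\Delta^2v_i}\right\rfloor,\qquad\kappa_{i+1}=q_iu_i.$$
Then $\varphi_i\ge\varphi_0/2$. By construction, $n_i^\varepsilon\le b_i\le\Delta n_i^{\beta/4}$ and $cb_i^{\beta-2}\le v_{i+1}/v_i\le Cb_i^{\beta-2}$. Since $n_i\ge n_0^{1+\varepsilon i}$ and $n_0\ge cM$, for large $W$ we have $\psi_i\ge n_i^{-3\eta/2}$ for all $i$.

Assume $\kappa_i\ge n_i^{\beta/2}$, which is true for $i=0$. The number inside the floor lies between $c\kappa_i\psi_ib_i^{\beta-1}\ge c\psi_in_i^{\beta/4}$ and $C\kappa_ib_i^{\beta-1}$. For large $W$, it follows that
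$$1\le u_i\le\kappa_i,\qquad u_i\psi_i^2\ge121\ln n_i,\qquad\kappa_{i+1}\ge c\psi_i^2b_i^\beta\kappa_i.\tag{13}$$
Because $c\psi_i^2b_i^{\beta/2}\ge cn_i^\eta\ge1$, we obtain $\kappa_{i+1}\ge n_{i+1}^{\beta/2}$. Also $\kappa_{i+1}\le b_i\kappa_i$, so $\kappa_i\le\Delta n_i$. Multiplying the last inequality of (13) over all levels gives $\kappa_s\ge e^{-O(s^2)}m_0^\beta=K^{\beta-o(1)}$.

*2. Switching edges to the next level.* We claim that, for every channel realization,
$$\pi_{\{i,i+1\}}(\mathcal B_{i+1}\setminus\mathcal B_i)\le e^{-6E_i}.\tag{14}$$
Write $q=q_i$ and $u=u_i$. Call a level-$(i+1)$ block *rich* if it has at least $q$ good children. Outside $\mathcal B_i$, at least $(\varphi_i-\psi_i)m_{i+1}$ blocks are rich. In $\mathcal B_{i+1}\setminus\mathcal B_i$, at least $\psi_im_{i+1}$ blocks are therefore rich but not good.

Select these parents and $q$ good children of each, by a fixed rule. The set of selected children determines the selection, so there are at most $2^{m_i}$ selections. Fix one, and consider the configurations that produce it.

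In each selected parent, make the following move. Delete $u$ edges from each selected child. Then match the $qu$ freed rows to the $qu$ freed columns by edges of the parent. The used rows and columns do not change, so neither does the determinant in the weight. For each parent:

- There are at least $\binom{\kappa_i}u^q(qu)!$ moves.
- A move multiplies the weight by at least $(v_{i+1}/v_i)^{qu}$.
- A move can be undone in at most $4^{qu}\Delta^{2qu}(u!)^q$ ways.

For the last count, the parent has fewer than $2qu$ edges after the move, so there are at most $4^{qu}$ choices for the new ones. Each freed row and column can be assigned to a child in at most $\Delta$ ways. Each child can then be matched in at most $u!$ ways.

The product of the first two quantities, divided by the third, is at least
$$\left(\frac{\kappa_i}u\cdot\frac qe\cdot\frac{v_{i+1}}{4\Delta^2v_i}\right)^{qu}\ge e^{qu}.$$
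Moves in different parents involve different edges, so these factors multiply. By double counting, the configurations with the fixed selection have probability at most
$$\exp(-qu\psi_im_{i+1})\le\exp(-u\psi_i^2m_i).$$
Summing over the selections and using (13) proves (14).

*3. Induction.* Suppose that (6) holds at level $i$. Apply Lemma 5 once to level $i$ and once to level $i+1$. Since $E_{i+1}\le E_i/4$ for large $W$,
$$\begin{aligned}\pi_{\{i+1\}}(\mathcal B_{i+1})&\le e^{2E_i}\left(\pi_{\{i,i+1\}}(\mathcal B_i)+e^{-6E_i}\right)\\&\le e^{2E_i}\left(e^{2E_{i+1}-6E_i}+e^{-6E_i}\right)\le e^{-6E_{i+1}}.\end{aligned}$$
The total failure probability, including Appendix D, is $O(s/K)$. ∎

## Appendix F: Proof of Lemma 7

Take $x=x_i$ and $\ell=\ell_i$. Call a level-$i$ square $B$ *occupied* if $B^+$ contains at least $\ell$ monomers, counting rows and columns together. Let $\mathcal E$ be the condition that fewer than $\varphi_0m_i/4$ squares are occupied. In $\mathcal E\setminus\mathcal B_i$, at least $\varphi_0m_i/4$ blocks are good and unoccupied. Fix the set of these blocks, which can be done in at most $2^{m_i}$ ways.

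In each of them, delete $\ell$ edges and turn their rows and columns into monomers. There are at least $(\kappa_i/\ell)^\ell$ such moves per block, and each multiplies the weight by $(x/v_i)^\ell$. An enlarged square meets at most eight others. After the moves, it therefore contains at most $10\ell$ row monomers and $10\ell$ column monomers. So its move can be undone in at most $4^{10\ell}\ell!$ ways.

By the definition of $x_i$, the net factor per block is at least $e^\ell$. Double counting gives
$$\pi_{\{i\}}(\mathcal E\setminus\mathcal B_i)\le2^{m_i}e^{-\ell\varphi_0m_i/4}\le e^{-6E_i}.$$
By Lemmas 5 and 6, $\pi_\emptyset(\mathcal E)\le2e^{-4E_i}\le1/2$ with probability $1-K^{-1+o(1)}$.

On that event, the mean number of occupied squares under $\pi_\emptyset$ is at least $\varphi_0m_i/8$. Hence at least $\varphi_0m_i/16$ squares are occupied with probability at least $\varphi_0/16$. Each has a mean monomer count of at least $\ell\varphi_0/16\ge4$. Now apply (5). ∎

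## Appendix G: Proof of Theorem 1

*1. Weak phase.* Take $p=1-1/\ln M$. For large $W$, we have $p\ge1/2$, $\sum_zg(z)^p\le CM$ and $\Gamma(1-p)\le\ln M$. If $\delta M\ln M\le c_1\le1$, then
$$\zeta\le C\delta^pM\ln M\le Cc_1^p(M\ln M)^{1-p}\le Ce^2\sqrt{c_1}.$$
For small $c_1$ this is at most $1/2$, and Lemma 2 gives $\mathbb ER_k\ge R_*$. Since $R_k\le\log_2(1+\rho\|\mathbf h_k\|^2)$, the second moment of $R_k$ is bounded uniformly in $K$. Lemma 1 gives the delay bound.

*2. From squares to individual UEs.* Let $\mathbf H_{-k}$ be $\mathbf H$ without column $k$, and define
$$\boldsymbol\Pi=(\mathbf I+x^{-1}\mathbf H_{-k}\mathbf H_{-k}^\dagger)^{-1},\qquad\Xi_k(x)=\mathbf h_k^\dagger\boldsymbol\Pi\mathbf h_k.$$
The function $\Xi_k$ is increasing, and
$$\Xi_k(0+)=1/X_k,\qquad\mu_k(x)=x/(x+\Xi_k(x)).\tag{15}$$

We use two facts about $\mathbf M=x(\mathbf H^\dagger\mathbf H+x)^{-1}$, which satisfies $0\prec\mathbf M\preceq\mathbf I$. Both also hold for rectangular $\mathbf H$.

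- Deleting column $k$ subtracts $\mathbf M\mathbf e_k\mathbf e_k^\dagger\mathbf M/\mu_k$ from $\mathbf M$, if the result is padded with zeros. This matrix is positive semidefinite and has trace at most one.
- Deleting a row adds a positive semidefinite matrix of rank at most one and trace at most one.

Fix a level-$i$ square $B$ with $i\ge1$, and put $x=x_i$. Let $\mathcal G_B$ be the event $\sum_{l\in B^+}\mu_l(x)\ge2$. Let $\mathcal G'$ be the event that the same sum, computed for $\mathbf H_{-k}$, is at least one. Then $\mathcal G_B\subseteq\mathcal G'$, and $\mathcal G'$ does not depend on $\mathbf h_k$. Moreover,
$$\mathbb E[\Xi_k\mid\mathbf H_{-k}]=\sum_jL_{jk}\Pi_{jj},\qquad\Pi_{jj}=\frac1{1+\mathbf r(\mathbf H'^\dagger\mathbf H'+x)^{-1}\mathbf r^\dagger},$$
where $\mathbf r$ is row $j$ of $\mathbf H_{-k}$ and $\mathbf H'$ consists of the other rows.

Given $\mathbf H'$, the quadratic form in the denominator is a weighted sum of independent exponential variables. If its mean is $T$, its Laplace transform at $z$ is at most $1/(1+zT)$. Therefore
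$$\mathbb E[\Pi_{jj}\mid\mathbf H']\le\chi(T):=\int_0^\infty\frac{e^{-z}\,dz}{1+zT}\le\min\left\{1,\ T^{-1/2},\ \frac{1+\ln(1+T)}T\right\}.$$
By the row deletion fact, $\mathcal G'$ implies $T\ge x^{-1}\min_{l\in B^+}L_{jl}$. This last event depends only on $\mathbf H'$. Hence
$$\mathbb E[\Xi_k(x_i)\mathbf 1_{\mathcal G'}]\le\sum_jL_{jk}\,\chi\Big(x_i^{-1}\min_{l\in B^+}L_{jl}\Big).\tag{16}$$

*3. Strong phase.* Take $i=s$. There is one square, it contains all cells, and $L_{jl}\ge v_s$ for all $j,l$. Since $\sum_k\mu_k=\sum_j\tilde\mu_j$, Lemma 7 shows that $\mathcal G_B$ has probability $1-K^{-1+o(1)}$. Outside $\mathcal G'$, we use $\mathbb E[\Xi_k\mid\mathbf H_{-k}]\le\bar L$. By (7), (15) and (16),
$$\mathbb E[1/X_k]\le\bar L\left(\chi(v_s/x_s)+K^{-1+o(1)}\right)\le K^{-\beta+o(1)}.$$
Every fronthaul allocation gives $R_k\le\log_2(1+\rho/X_k)\le\rho/(X_k\ln2)$. Lemma 1 completes the proof. ∎

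## Appendix H: Proofs of Lemma 8 and Theorem 2

Theorem 2(a) follows from Theorem 1(a), because $\mathbb E\log_2\xi>-1$. In this appendix, $c$ and $C$ may depend on $\alpha,\delta,W$.

*1. A positive fraction of the UEs is affected.* We show that, in the strong phase, there is $a\in(0,1)$ such that for all small $x$,
$$\liminf_{K\to\infty}\frac{\mathbb E|\mathcal U(x)|}K\ge\frac{\varphi_0}{64},\qquad\mathcal U(x)=\{k:\Xi_k(x)\le x^a\}.\tag{17}$$

Fix $i\ge1$ and let $K\to\infty$. The gains (1) are symmetric, so $\mathbf H^\dagger$ has the law of $\mathbf H$. The probability of $\mathcal G_B$ is thus at least half the probability that $B$ satisfies the inequality of Lemma 7. Only $o(m_i)$ squares have $B^+$ meeting the grid without $B$ lying inside it. Hence the mean fraction of UEs whose square $B$ satisfies $\mathcal G_B$ is at least $\varphi_0/32-o(1)$.

For $k\in B$, split the sum (16) at $|j-k|=r_i$. In the near terms, the argument of $\chi$ is at least $cv_i/x_i\ge cn_i^{\beta/4}$. The far terms sum to at most $Cr_i^{2-\alpha}=Cn_i^{\beta-1}$. So (16) is at most $Cn_i^{-b}$, where $b=\min\{\beta/8,1-\beta\}$. By Markov's inequality, for large $i$ the mean fraction of UEs with $\Xi_k(x_i)\le n_i^{-b/2}$ is at least $\varphi_0/64$ as $K\to\infty$.

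Given a small $x$, take the largest $i$ with $n_i\le x^{-1/4}$. Then $n_i\ge x^{-1/8}$ and $x_i\ge cn_i^{-3}\ge x$. Since $\Xi_k$ is increasing, (17) holds with $a=b/16$.

*2. Converse under arbitrary control.* Put $x=(\ln\rho)^{-1/2}$ with $\rho$ large. Fix a channel realization and any powers, fronthaul rates and linear receiver. Let $\mathcal O=\{k:P_k/N_0<\sqrt\rho\}$ and $w_k=\log_2(1+\|\mathbf h_k\|^2)$. Every UE has $R_k\le\log_2\rho+w_k$, and those in $\mathcal O$ have $R_k\le\frac12\log_2\rho+w_k$. We claim that
$$\frac1K\sum_kR_k\le\log_2\rho+\frac1K\sum_kw_k+3-a\left(\frac{|\mathcal U(x)|}K-4x^a\right)\log_2\frac1x.\tag{18}$$
If $|\mathcal O|\ge xK$, this holds because $\frac x2\log_2\rho\ge a\log_2(1/x)$.

Otherwise, delete the columns in $\mathcal O$. Denote the resulting quantities by $\mu'_k$ and $\Xi'_k$, with $\mu'_k=0$ on $\mathcal O$. By the column deletion fact, $\mu'_k\le\mu_k$ and $\sum_k(\mu_k-\mu'_k)\le xK$. By (15), members of $\mathcal U(x)$ have $\mu_k\ge x^{1-a}/2$. All but at most $4x^aK$ of them therefore have $\mu'_k\ge x^{1-a}/4$. These UEs lie outside $\mathcal O$ and satisfy $\Xi'_k(x)\le4x^a$.

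The SINR of any linear receiver is at most
$$P_k\mathbf h_k^\dagger\Big(N_0\mathbf I+\sum_{l\ne k}P_l\mathbf h_l\mathbf h_l^\dagger\Big)^{-1}\mathbf h_k.$$
This is at most $\rho\,\Xi'_k(x)$, because $P_l/N_0\ge1/x$ outside $\mathcal O$. The UEs just found thus have $R_k\le\log_2(8\rho x^a)$, which proves (18).

The right side of (18) does not depend on the control. Taking expectations and using (17) proves (3).

At full power, take $x=1/\rho$ instead. Every member of $\mathcal U(x)$ then has $R_k\le\log_2(1+\rho^{1-a})$. With (17), this gives the last claim of Theorem 2, after reducing $c_3$ if necessary.

*3. Proof of Lemma 8.* Let $\mathbf V=(\mathbf H^\dagger\mathbf H+x)^{-1}\mathbf H^\dagger$. Then $1-\mu_k=\sum_jV_{kj}H_{jk}$ and $\partial V_{kj}/\partial\overline{H}_{jk}=\mu_k\tilde\mu_j/x$. Gaussian integration by parts gives
$$\sum_jL_{jk}\mathbb E[\mu_k\tilde\mu_j]=x\,\mathbb E[1-\mu_k]\le x.\tag{19}$$

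Partition the grid into at most $4K/r^2$ rectangles $B$ with sides at most $r=\lceil x^{-1/\alpha}\rceil$. Let $\mu_B$ and $\tilde\mu_B$ be the sums over $B$. They have the same distribution. By the row deletion fact, deleting one row changes the vector $(\mu_B)_B$ by at most one in $\ell^1$ norm. The Efron–Stein inequality, summed over $B$, gives $\sum_B\operatorname{Var}\mu_B\le K$.

Within each rectangle, $L_{jk}\ge cr^{-\alpha}$. So (19) yields
$$\sum_B(\mathbb E\mu_B)^2\le\sum_B\big(\mathbb E[\mu_B\tilde\mu_B]+\operatorname{Var}\mu_B\big)\le CKxr^\alpha+K\le CK.$$
By Cauchy–Schwarz, $\bar\mu(x)\le C/r\le Cx^{1/\alpha}$.

*4. Achievability.* Under Algorithm 1, an active UE has rate $\log_2(1+\rho/(2X_k^{\mathcal A}))$, where
$$X_k^{\mathcal A}=\frac{\det(\mathbf H_{\mathcal A\setminus k}^\dagger\mathbf H_{\mathcal A\setminus k})}{\det(\mathbf H_{\mathcal A}^\dagger\mathbf H_{\mathcal A})}.$$
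Summing over the sets $\mathcal A$ that contain $k$ gives $\mathbb E[\mathbf 1\{k\in\mathcal A\}X_k^{\mathcal A}\mid\mathbf H]=\mu_k(x)/x$. The rate of an active UE is at least $\log_2(\rho/2)-\log_2(1+X_k^{\mathcal A})$. By Jensen's inequality,
$$\frac1K\sum_k\mathbb ER_k\ge(1-\bar\mu(x))\log_2\frac\rho2-\log_2\left(1+\frac{\bar\mu(x)}x\right).$$
For $x=(\ln\rho)^{-\alpha}$ and large $K$, Lemma 8 gives $\bar\mu(x)\le C/\ln\rho$. This proves (4). ∎

## References

[1] W. Wang, V. K. N. Lau, and M. Peng, "Delay-aware uplink fronthaul allocation in cloud radio access networks," arXiv:1502.07966.

[2] Y. Zhou and W. Yu, "Optimized backhaul compression for uplink cloud radio access network," arXiv:1304.7509.

[3] A. D. Wyner, "Shannon-theoretic approach to a Gaussian cellular multiple-access channel," *IEEE Trans. Inf. Theory*, 1994.

[4] N. Levy, O. Somekh, S. Shamai, and O. Zeitouni, "On certain large random Hermitian Jacobi matrices with applications to wireless communications," arXiv:0806.2674.

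[5] W. Hachem, P. Loubaton, and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, 2007.

[6] D. A. Basnayaka, P. J. Smith, and P. A. Martin, "Performance analysis of macrodiversity MIMO systems with MMSE and ZF receivers in flat Rayleigh fading," arXiv:1207.6678.

[7] A. Lozano, R. W. Heath Jr., and J. G. Andrews, "Fundamental limits of cooperation," arXiv:1204.0011.

[8] P. W. Anderson, "Absence of diffusion in certain random lattices," *Phys. Rev.*, 1958.

[9] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada, and T. H. Seligman, "Transition from localized to extended eigenstates in the ensemble of power-law random banded matrices," *Phys. Rev. E*, 1996.

[10] J. Fan, F. Yang, and J. Yin, "Localization lengths of power-law random band matrices," arXiv:2604.12248.

[11] P. von Soosten and S. Warzel, "Delocalization and continuous spectrum for ultrametric random operators," arXiv:1811.10517.

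[12] F. J. Dyson, "Existence of a phase-transition in a one-dimensional Ising ferromagnet," *Commun. Math. Phys.*, 1969.

[13] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Commun. Math. Phys.*, 1993.

[14] M. Rudelson and O. Zeitouni, "Singular values of Gaussian matrices and permanent estimators," arXiv:1301.6268.

[15] X. Hu, Z. Song, and X. Wu, "Least singular values of Gaussian matrices with deterministic shifts," arXiv:2610.27008.

[16] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Commun. Math. Phys.*, 1972.

[17] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.

[18] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, "Determinantal processes and independence," *Probab. Surveys*, 2006.
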